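# Preventing Model Collapse with Weak Contraction Filters: An Exact Test Linking the Filter to the Sample Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

Han et al. (2025) describe filtered recursive training by an error recursion $e_{t+1}=F(e_t)+\xi_t$. They prove that $e_t\to0$ in probability when the noise is centered with vanishing variance and the contraction of $F$ has a positive convex lower bound. That bound forces the filter to remove a fixed fraction of every large error.

We remove it and give a **necessary and sufficient** test for convergence under all noise of a prescribed size. The test applies to each contracting filter, each nonincreasing noise schedule and each moment order $1<q\le2$. For radial filters we evaluate it with no smoothness assumption. As an example, suppose the filter shortens a large error of size $r$ by $r^{-\alpha}$ and the variance is $O(1/n_t)$. The exact requirement on nondecreasing sample sizes is $n_t\to\infty$ for $\alpha<1$, $n_t/\log t\to\infty$ for $\alpha=1$, and $n_t/t^{(\alpha-1)/(\alpha+1)}\to\infty$ for $\alpha>1$. We also find the exact thresholds at which arbitrarily slow growth suffices for biased estimators and for higher moments, and we prove matching finite-time bounds.

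## 1 Introduction

### 1.1 The Challenge: How Much Data Does a Given Filter Need?

A generative model that is repeatedly fitted to its own output accumulates sampling error and can lose the distribution it started from. This is **model collapse** (Shumailov et al., 2024). Two remedies are to draw more samples in later generations and to filter the samples before fitting. We determine how much of the first remedy is needed for a given amount of the second.

### 1.2 Foundations: Recursive Training as a Steered Random Walk

At generation $t$, one draws $n_t$ points from $\mathbb P_{\hat\theta_t}$, filters them and computes $\hat\theta_{t+1}$. Three objects describe this loop.

- **The error** $e_t=\hat\theta_t-\theta^*$ is the offset from the true parameter.
- **The filter map** $F$ is the systematic effect of selection on the error.
- **The noise** $\xi_t$ is the estimation error. Its size $\sigma_t$ is typically of order $n_t^{-1/2}$.

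As in Han et al. (2025), collapse is prevented when $e_t\to0$ in probability.

### 1.3 The Prevailing Solutions: Large Samples or Strong Filters

Xu et al. (2025) study the unfiltered walk. They control it by superlinear sample growth when the estimator is unbiased, and by faster growth when the bias is large. In the presence of a contraction, summable variances can be handled by the classical theorem of Robbins and Siegmund (1971).

Han et al. (2025, Theorem 2.7) show that any vanishing variance is enough under their convexity assumption, and they treat unbiased estimators only. Yi et al. (2025) obtain a bound with a geometric contraction factor for a verifier in linear regression. Turgeman and Tirer (2026) give an exact series criterion in a different setting, with accumulated Gaussian data, fresh real samples and no filter.

The closest probabilistic work is Pemantle and Rosenthal (1999). They bound the moments of an adapted sequence whose drift is at most a negative constant outside a bounded region and whose increments have a bounded moment of order greater than two. To our knowledge, no earlier result decides which schedules suffice when the pull of the filter may fade or be irregular.

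### 1.4 Our Approach: Measuring How Long Noise Can Resist the Filter

Noise with $q$-th moment $\sigma^q$ can throw the error to distance $R$ with probability about $(\sigma/R)^q$. Such a jump still matters $k$ generations later only if subsequent noise can delay the return for that long. For each $k$ we take the smallest radius at which this is possible, and we add up the jump probabilities. The main theorem says that this sum detects every possible failure of convergence.

Two devices come from Pemantle and Rosenthal (1999): decomposing at the last visit to a bounded set, and building counterexamples from jumps timed for a common horizon.

### 1.5 Summary of Contributions

- **An exact test** for each filter and each nonincreasing schedule (Theorem 2.6). It contains the main theorem of Han et al. and allows infinite variance.
- **A deterministic form of the test**, in terms of a packing of intervals (Theorem 2.8).
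- **Exact thresholds for arbitrarily slow sample growth**, including biased estimators (Theorem 2.9).
- **Matching finite-time bounds** and the resulting sample-size laws (Theorem 2.11 and Corollary 2.12).
- **A guarantee for sigmoid-output ReLU filters** in the Gaussian location model, where the convexity assumption cannot hold (Proposition 3.1).

All proofs are in the appendix.

## 2 Mathematical Modeling and Deduction

### 2.1 Mathematical Modeling

Fix $P\succ0$ and write $|e|=(e^\top Pe)^{1/2}$ on $\mathbb R^d$. After a linear change of coordinates this is the Euclidean norm. A *system* is a process adapted to a filtration $(\mathcal F_t)$, with an arbitrary initial law, such that

$$e_{t+1}=F(e_t)+\xi_t. \tag{1}$$

**The noise is constrained through a single moment $q>1$.**

**Assumption 2.1 (Noise).** There is a deterministic *schedule* $(\sigma_t)$ such that, almost surely,

$$\mathbb E[\xi_t\mid\mathcal F_t]=0,\qquad \mathbb E[|\xi_t|^q\mid\mathcal F_t]\le\sigma_t^q .$$

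The system has *level* $\sigma$ if one can take $\sigma_t\equiv\sigma$. When we speak of *biased* noise, only the second condition is imposed.

**The filter must shrink every ball, but may do so by an arbitrarily small amount.**

**Assumption 2.2 (Contraction).** The map $F$ is Borel and $|F(e)|\le g(|e|)$. The *envelope* $g:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing, with $g(r)<r$ for $r>0$.

We call $b(r)=r-g(r)$ the *pull*. The *radial filter* is $F_g(e)=g(|e|)e/|e|$, with $F_g(0)=0$. Both assumptions are in force unless stated otherwise.

**Remark 2.3.** Han et al. take $q=2$ and $F(e)=A(e)e$, where $A(e)^\top PA(e)\preceq(1-c(e))P$ for a continuous $c:\mathbb R^d\to[0,1)$. If $c>0$ away from the origin, Assumption 2.2 already holds with

$$g_0(r)=\max_{|e|\le r}\sqrt{1-c(e)}\,|e|.$$

They require more, namely $c(e)|e|^2\ge f(|e|^2)$ for a convex $f$ that vanishes only at $0$. Then $f(v)/v$ is nondecreasing. Hence for each $a>0$ there is $\vartheta\in(0,1)$ with $g_0(r)\le\vartheta r$ for all $r\ge a$, so their pull grows linearly.

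**Definition 2.4.** The filter $F$ *tolerates* $(\sigma_t)$ if, for every $K>0$, every system with filter $F$ and schedule $(K\sigma_t)$ satisfies

$$\lim_{t\to\infty}\mathbb P(|e_t|>\delta)=0\quad\text{for all }\delta>0.$$

Only vanishing schedules can be tolerated. Indeed, symmetric noise $\pm\sigma_tu$ along a unit vector $u$ gives $\mathbb P(|e_{t+1}|\ge\sigma_t)\ge1/2$.

### 2.2 Main Theoretical Results

For $R>1$, define the worst-case mean exit time

$$\mathcal T_\sigma(R)=\sup\ \mathbb E\inf\{t\ge0:\ |e_t|\notin(1,R]\}\ \in[1,\infty],$$

where the supremum is over all systems with filter $F$ and level $\sigma$. It is nondecreasing in $\sigma$ and $R$, and it does not involve the schedule. We write $\mathcal T^F$ when the filter needs naming.

**Definition 2.5 (The test).** Given numbers $N_\sigma(R)\in[0,\infty]$, put

$$R^N_\sigma(k)=\min\{2^j:\ j\ge1,\ N_\sigma(2^j)>k\},\qquad \min\emptyset=\infty .$$

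A schedule *passes the test for $N$* if

$$\lim_{T\to\infty}\ \sum_{k=1}^{T}\left(\frac{\sigma_{T-k}}{R^N_{K\sigma_T}(k)}\right)^{q}=0\qquad\text{for every }K>0. \tag{2}$$

**Theorem 2.6 (Exact test).** Let $1<q\le2$, and let $\sigma_t>0$ be nonincreasing with limit $0$. Then **$F$ tolerates $(\sigma_t)$ if and only if $(\sigma_t)$ passes the test for $\mathcal T^F$.** If the test fails, convergence can fail even from $e_0=0$.

**Remark 2.7.** Let $b_R=\min_{[1,R]}b$. While $1<|e_t|\le R$, the norm decreases in conditional mean by at least $b_R-\sigma$. Optional stopping therefore gives, even for biased noise,

$$\mathcal T_\sigma(R)\le 2R/b_R\qquad\text{when }\sigma\le b_R/2. \tag{3}$$

In the setting of Han et al., $\kappa=\inf_{r\ge1}b(r)>0$. So $R^{\mathcal T}_\sigma(k)\ge\kappa k/2$ for small $\sigma$, and (2) holds because $\sum k^{-q}<\infty$. Every vanishing schedule is dominated by a nonincreasing vanishing one, so their Theorem 2.7 follows.

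**The exit time can be replaced by a deterministic quantity.** Let $q'=q/(q-1)$ and set

$$h_\sigma(r)=\max\{1,(\sigma/b(r))^{q'}\},\qquad D_\sigma(r)=b(r)h_\sigma(r),\qquad I_\sigma(r)=(r-D_\sigma(r),\,r).$$

Informally, noise can hold the error at radius $r$ for $h_\sigma(r)$ steps, at the price of a final drop across $I_\sigma(r)$. Define

$$\mathcal N_\sigma(R)=\sup\Big\{\sum_{i=1}^n h_\sigma(r_i):\ n\ge1,\ r_i\in[1,R],\ \text{the } I_\sigma(r_i)\text{ are disjoint}\Big\},$$

except that $\mathcal N_\sigma(R)=\infty$ if $D_\sigma(r)>r$ for some $r\in[1,R]$.

**Theorem 2.8 (Deterministic form).** Let $1<q\le2$ and $R\ge2$. Every filter with envelope $g$ satisfies

$$\mathcal T^F_{\sigma/8}(R)\le20\,\mathcal N_\sigma(R).$$

For $\sigma\le\min_{[1,2]}b$, the radial filter satisfies

$$\mathcal N_\sigma(R)\le4\,\mathcal T^{F_g}_{4\sigma}(R).$$

Consequently, for schedules as in Theorem 2.6, the following are equivalent:

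1. Every filter with envelope $g$ tolerates $(\sigma_t)$.
2. The radial filter $F_g$ tolerates $(\sigma_t)$.
3. The schedule passes the test for $\mathcal N$.

**We next determine when the sample size may grow arbitrarily slowly.**

**Theorem 2.9 (All vanishing schedules).** In each row below, every filter with envelope $g$ tolerates every vanishing schedule if and only if the stated condition holds.

| | Noise | Condition |
|---|---|---|
| (a) | centered, $1<q\le2$ | $\sum_{j\ge1}2^{-qj}\mathcal N_\sigma(2^j)<\infty$ for some $\sigma>0$ |
| (b) | centered, $q>2$, $d\ge2$ | $\liminf_{r\to\infty}r\,b(r)>0$ |
| (c) | biased, $q>1$ | $\liminf_{r\to\infty}b(r)>0$ |

In (a), the same condition with $\mathcal T^F$ in place of $\mathcal N$ is necessary and sufficient for an individual filter. The condition in (b) is also sufficient when $d=1$.

**Example 2.10.** The noise-free return time does not determine the answer. Take $q=2$ and

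$$b(r)=\min\Big\{\tfrac r2,\ \tfrac12,\ \inf_{j\ge1}\big(\sqrt j\,2^{-j}+|r-2^j|\big)\Big\}.$$

This function is 1-Lipschitz, so $g$ is an envelope. Without noise, $F_g$ crosses the dip at $2^j$ in $O(j)$ steps and returns from radius $R$ in $O(R)$ steps. The pull $\min\{r/2,1/2\}$ has a return time of the same order, and it tolerates every vanishing schedule. With the dips, however, $\mathcal N_\sigma(2^j)\ge h_\sigma(2^j)\ge\sigma^24^j/j$, so condition (a) fails.

### 2.3 The Estimation of Convergence Rate

If the contraction ratio is eventually monotone, noise-free orbits do suffice. We then obtain finite-time bounds for arbitrary schedules, monotone or not.

Suppose $g(r)/r$ is positive and nondecreasing on $(a,\infty)$ for some $a\ge0$, and fix $\delta>a$. On this half-line $g$ is strictly increasing and unbounded. So $\rho_0=\delta$ and $g(\rho_{k+1})=\rho_k$ define an increasing sequence, which tends to infinity because $g$ has no positive fixed point. Put

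$$G_T=\sum_{s=0}^{T-1}\left(\frac{\sigma_s}{\rho_{T-1-s}}\right)^q .$$

**Theorem 2.11 (Finite-time bounds).** Let $1<q\le2$, with $g$, $a$ and $\delta$ as above.

1. Every system satisfies
$$\mathbb P(|e_T|\ge\delta)\le\mathbb E\min\{1,|e_0|^q/\rho_T^q\}+2^{2-q}(1-a/\delta)^{-q}\,G_T .$$
2. For each $T$, some system with filter $F_g$ and $e_0=0$ has $\mathbb P(|e_T|\ge\delta)\ge1-\exp(-G_T)$.
3. Every filter with envelope $g$ tolerates $(\sigma_t)$ if and only if $G_T\to0$.

For $q=2$, $a=0$ and $e_0=0$, the worst-case failure probability thus lies between $1-\exp(-G_T)$ and $G_T$. The leading constant is exact as $G_T\to0$.

**Corollary 2.12 (Sample-size laws).** Let $q=2$ and $\sigma_t^2=1/n_t$, with $n_t$ nondecreasing. Suppose $b(r)=r^{-\alpha}$ for large $r$, where $\alpha>-1$. Then every filter with envelope $g$ tolerates the schedule if and only if

$$\begin{cases}n_t\to\infty,&\alpha<1,\\ n_t/\log t\to\infty,&\alpha=1,\\ n_t/t^{(\alpha-1)/(\alpha+1)}\to\infty,&\alpha>1.\end{cases}$$

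### 2.4 The Combination with Earlier Work

**Rates.** Suppose, in the setting of Han et al., that $\mathbb E|e_0|^2<\infty$, $\sigma_t^2=O(t^{-\beta})$, and $f(v)\asymp v^p$ near $0$ with $p>1$. Their Theorem 2.10 and Markov's inequality give

$$\mathbb P(|e_T|\ge\delta)=O\big(T^{-\min\{1/(p-1),\,\beta/p\}}\big).$$

Apply Theorem 2.11 instead, with $a=\delta/2$ and the envelope $\max\{g_0(r),\vartheta r\}$ from Remark 2.3. Then $\rho_k=\delta\vartheta^{-k}$, and for each fixed $\delta$ the probability is $O(T^{-\beta})$, whatever $p$ is.

**Estimators with exponential tails.** Following Xu et al., suppose the estimation error from $n$ samples exceeds $u$ with probability at most $C_1\exp(-C_2\omega_nu^\gamma)$, uniformly in the parameter, where $\omega_n\to\infty$. Integrating gives a $q$-th moment of order $\omega_n^{-q/\gamma}$ for every $q$. By Theorem 2.9, any $n_t\to\infty$ then prevents collapse in (1) if the estimator is unbiased and $\liminf rb(r)>0$. If $\liminf b(r)>0$, the estimator may also be biased. This extends Theorem 2.12 of Han et al.

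## 3 Consequences for Neural Architecture Design

Han et al. weight the samples by a ReLU network with a sigmoid output. Consider such a network with fixed parameters, in the model $N(\theta,I_d)$ with the Euclidean norm. The weight is $w=\operatorname{sigmoid}\circ\,\phi$, where $\phi$ is $L$-Lipschitz for some $L$, and

$$\hat\theta_{t+1}=\frac{\sum_{i\le n_t}w(x_i)x_i}{\sum_{i\le n_t}w(x_i)},\qquad x_i\sim N(\hat\theta_t,I_d)\ \text{independently}.$$

With $Z\sim N(0,I_d)$, the population filter map is

$$F(e)=e+\frac{\mathbb E[w(\theta^*+e+Z)Z]}{\mathbb E[w(\theta^*+e+Z)]}.$$

**Proposition 3.1.**

1. We have $|F(e)-e|\le L$ for all $e$. Hence $F$ does not satisfy the assumptions of Han et al. for any $P$, $c$ and convex $f$.
2. Suppose $|F(e)|<|e|$ for $e\ne0$ and $\liminf_{|e|\to\infty}(|e|-|F(e)|)>0$. Then $\hat\theta_t\to\theta^*$ in probability whenever $n_t\to\infty$.
3. The ReLU network $\phi(x)=1-\|x-\theta^*\|_1$ meets the conditions of part 2.

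## 4 Discussion

### 4.1 Theoretical Implications

The sample requirement is governed by the behavior of the filter far from the true parameter. Corollary 2.12 covers the range from arbitrarily slow growth to nearly linear growth. Theorem 2.9 quantifies the cost of bias: with more than two moments, centered noise needs a pull of order $1/r$, whereas biased noise needs a pull of constant order.

### 4.2 Limitations

1. Necessity refers to the worst noise allowed by Assumption 2.1. A particular estimator may need fewer samples.
2. The schedule-by-schedule test is proved for centered noise with $q\le2$. For higher moments and biased noise, we characterize only tolerance of all vanishing schedules.
3. For a non-radial filter, the exact test uses $\mathcal T^F$, which Theorem 2.8 bounds only from above.
4. As in Han et al., the filter must contract toward the true parameter. We do not address how to learn such a filter.

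## 5 Conclusion

### 5.1 Summary

For centered noise with a moment of order $1<q\le2$, the single sum (2) decides whether a contracting filter prevents collapse under a nonincreasing noise schedule. The convex lower bound of Han et al. is one way to make this sum vanish.

### 5.2 Future Work

It remains to find the exact test for a prescribed schedule when $q>2$, and when bias and variance decay at separate rates.

## A Appendix

For a system we write $X_t=|e_t|$. We use the standard *drift bound*, a consequence of optional stopping: if a nonnegative adapted process $Y_t$ decreases in conditional mean by at least $\kappa$ at each step before a stopping time $\tau$, then $\mathbb E[\tau\mid\mathcal F_0]\le Y_0/\kappa$.

### A.1 Preliminary lemmas

**Lemma A.1.** If $\sigma_t\to0$, then $u(\delta)=\limsup_t\mathbb P(X_t>\delta)$ does not depend on $\delta>0$. The noise may be biased.

*Proof.* Let $\bar g(r)=g(r)+b(r)/2$. Since $X_{t+1}\le g(X_t)+|\xi_t|$,

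$$\mathbb P(X_{t+1}>\bar g(r))\le\mathbb P(X_t>r)+\mathbb P(|\xi_t|>b(r)/2).$$

Thus $u(\bar g(r))\le u(r)$. The iterates of $\bar g$ decrease to $0$, and $u$ is nonincreasing. So $u$ is constant. ∎

The next lemma is a radial version of the inequality of von Bahr and Esseen (1965).

**Lemma A.2.** Let $1<q\le2$. Let $H:[0,\infty)\to[0,\infty)$ be $\lambda$-Lipschitz with $H(0)=0$, and put $W(r)=\int_0^rH^{q-1}$. For fixed $x$ and centered $\xi$,

$$\mathbb EW(|x+\xi|)\le W(|x|)+q^{-1}2^{2-q}\lambda^{q-1}\mathbb E|\xi|^q .$$

In particular, for $a\ge0$,

$$\mathbb E(|x+\xi|-a)_+^q\le(|x|-a)_+^q+2^{2-q}\mathbb E|\xi|^q. \tag{4}$$

*Proof.* Put $\nu=q-1$. The gradient of $W(|x|)$ is $J(y(x))$, where $y(x)=H(|x|)x/|x|$ and $J(z)=|z|^{\nu-1}z$, both zero at the origin. For vectors $x,x'$ with norms $u,v$ and angle cosine $c$,

$$|y(x)-y(x')|^2=(H(u)-H(v))^2+2H(u)H(v)(1-c)\le\lambda^2|x-x'|^2 .$$

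We also have $|J(x)-J(x')|^2\le4^{1-\nu}|x-x'|^{2\nu}$. Indeed, the left side is affine in $c$ and the right side is concave in $c$, so it suffices to check $c=\pm1$. These cases read $|u^\nu-v^\nu|\le2^{1-\nu}|u-v|^\nu$ and $u^\nu+v^\nu\le2^{1-\nu}(u+v)^\nu$, and both follow from concavity of $u^\nu$.

The gradient is therefore $\nu$-Hölder with constant $2^{1-\nu}\lambda^\nu$. Integrate it along the segment from $x$ to $x+\xi$ and take expectations; the linear term vanishes. For (4), take $H(r)=(r-a)_+$. ∎

**Lemma A.3 (Excursions).** Let $q>1$, and let $X_t\ge0$ be any adapted process. Suppose there are $\eta,\varepsilon\ge0$ and integers $L_j\ge1$ such that, for all $t,j\ge0$:

- (i) $\mathbb E[X_{t+1}^q\mid\mathcal F_t]\le X_t^q+\eta$ on $\{X_t>1\}$;
- (ii) $\mathbb E[X_{t+1}^q\mathbf 1\{X_{t+1}>1\}\mid\mathcal F_t]\le\varepsilon$ on $\{X_t\le1\}$;
- (iii) $\mathbb E[\inf\{k\ge0:X_{t+k}\notin(1,2^{j+1}]\}\mid\mathcal F_t]\le L_j$.

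Assume $\Lambda=\sum_{j\ge0}2^{-qj}L_j<\infty$ and $2\eta\Lambda\le1$. Then $X$ visits $[0,1]$ almost surely, and for all $T$,

$$\mathbb P(X_T>1\text{ and }X_s\le1\text{ for some }s<T)\le32(\lceil q\rceil+1)\Lambda\varepsilon .$$

*Proof.* Fix $s$ and work conditionally on $\mathcal F_s$, with $X_s=x>1$. Counting from time $s$, let $\tau$ be the first time that $X\le1$, and $\nu_j$ the first time that $X>2^j$. Put

$$\pi_j=\mathbb P(\nu_j<\tau),\qquad \tau_j=\tau\wedge\nu_j,\qquad U_j=\tau_{j+1}-\tau_j .$$

Condition (iii) extends to stopping times by summing over their values. The variable $U_j$ vanishes unless $\nu_j<\tau$, and on that event it is an exit time from $(1,2^{j+1}]$. Using (iii), and then Markov's inequality repeatedly, we get

$$\mathbb EU_j\le\pi_jL_j,\qquad \mathbb P(U_j>2iL_j)\le\pi_j2^{-i}\quad(i=1,2,\dots). \tag{5}$$

*Height of an excursion.* By (i), optional stopping and Fatou's lemma, $\pi_j\le2^{-qj}(x^q+\eta\mathbb E\tau_J)$ for $j\le J$. Since $\tau_J=\sum_{j<J}U_j$ has finite mean, (5) gives $\mathbb E\tau_J\le\Lambda(x^q+\eta\mathbb E\tau_J)$. Hence

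$$\mathbb E\tau_J\le2\Lambda x^q,\qquad \pi_j\le2x^q2^{-qj}.$$

Letting $J\to\infty$ shows that $\tau<\infty$ almost surely.

*Length of an excursion.* Let $l=\lceil q\rceil+1$ and $M_J=2l\sum_{j<J}(J-j)L_j$. If $\tau>M_J$, then either $\nu_J<\tau$, or $U_j>2l(J-j)L_j$ for some $j<J$. Therefore

$$\mathbb P(\tau>M_J)\le\sum_{j\le J}\pi_j2^{-l(J-j)}\le4x^q2^{-qJ}.$$

Set $w_k=4\cdot2^{-qJ}$ for $M_J\le k<M_{J+1}$. Then $\mathbb P(\tau>k)\le x^qw_k$, and

$$\sum_kw_k\le4\sum_J2^{-qJ}M_{J+1}=8l\Lambda\sum_{i\ge0}(i+1)2^{-qi}\le32l\Lambda .$$

*Last visit.* Apply this tail bound from time $s+1$ and then use (ii):

$$\mathbb P(X_s\le1,\ X_{s+1}>1,\dots,X_T>1)\le\varepsilon w_{T-s-1}.$$

Summing over $s<T$ completes the proof. ∎

For a system of level $\sigma$, the hypotheses are checked as follows.

- For $q\le2$, (4) gives (i) with $\eta=2\sigma^q$.
- If $X_t\le1<X_{t+1}$, then $|\xi_t|\ge X_{t+1}-g(1)\ge b(1)X_{t+1}$. So (ii) holds with $\varepsilon=(\sigma/b(1))^q$, for every $q$ and also for biased noise.
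- Restarting at time $t$ and conditioning on an event of $\mathcal F_t$ gives another system of level $\sigma$. So the expectation in (iii) is at most $\mathcal T_\sigma(2^{j+1})$.

**Lemma A.4.** For nonincreasing $\sigma_t\to0$, passing the test for $c\,\mathcal T$ does not depend on the constant $c>0$.

*Proof.* Decreasing $N$ decreases the sum in (2). So it suffices to pass from $N=c\mathcal T$ to $mN$, for an integer $m$.

Write $S^N_T$ for the sum in (2), and let $T'=\lfloor T/m\rfloor$ and $k'=\lfloor k/m\rfloor$. For $m\le k\le T$ we have $T-k\ge T'-k'$ and

$$R^{mN}_{K\sigma_T}(k)\ge R^N_{K\sigma_{T'}}(k').$$

Each $k'$ arises from at most $m$ values of $k$. Hence $S_T^{mN}\le mS^N_{T'}+m\sigma_{T-m}^q$. ∎

Finally, monotonicity of $\mathcal T_\sigma$ gives the identity

$$R^{\mathcal T}_\sigma(k)^{-q}=(1-2^{-q})\sum_{j\ge1}2^{-qj}\,\mathbf 1\{\mathcal T_\sigma(2^j)>k\}. \tag{6}$$

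### A.2 Proof of Theorem 2.6

**Sufficiency.** Absorb $K$ into the schedule. By conditioning on $\{|e_0|\le M\}$ for large $M$, we may assume that $e_0$ is bounded.

Fix an integer $m\ge2$. For large $T$ let $n=\lfloor T/m\rfloor$, so that $mn\le T\le2mn$. Write

$$R_k=R^{\mathcal T}_{\sigma_n}(k),\qquad \Sigma_n=\sum_{s<n}\sigma_s^q,\qquad S_n=\sum_{k=1}^n(\sigma_{n-k}/R_k)^q .$$

By hypothesis $S_n\to0$. Since $R_k$ is nondecreasing in $k$ and $\sigma_s$ is nonincreasing,

$$\Sigma_nR_n^{-q}\le S_n,\qquad \sigma_n^q\sum_{k=1}^nR_k^{-q}\le S_n. \tag{7}$$

*Step 1: the process is likely to visit the unit ball during $[n,T]$.* Note that $\Sigma_n\ge\sigma_0^q>0$. By (7), for large $n$ we can choose a power of two $\varrho_n$ with $2\le\varrho_n<R_n$ and $\Sigma_n/\varrho_n^q\to0$.

By (4), $X_t^q+2\sum_{t\le s<T}\sigma_s^q$ is a nonnegative supermartingale for $t\le T$. Also $\Sigma_T\le2m\Sigma_n$. The maximal inequality gives

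$$\mathbb P\Big(\max_{t\le T}X_t>\varrho_n\Big)\le\frac{\mathbb EX_0^q+4m\Sigma_n}{\varrho_n^q}\to0 .$$

From time $n$ the system has level $\sigma_n$, and $\mathcal T_{\sigma_n}(\varrho_n)\le n$ because $\varrho_n<R_n$. By Markov's inequality,

$$\mathbb P(X_t>1\text{ for all }n\le t\le T)\le\frac1{m-1}+o(1).$$

*Step 2: after such a visit, it is unlikely to be outside at time $T$.* Apply Lemma A.3 to $X$ started at time $n$ and set to zero after time $T$. We may take $\eta=2\sigma_n^q$, $\varepsilon=(\sigma_n/b(1))^q$ and

$$L_j=\big\lceil\min\{T,\mathcal T_{\sigma_n}(2^{j+1})\}\big\rceil\le2m\big(1+\#\{1\le k\le n:\mathcal T_{\sigma_n}(2^{j+1})>k\}\big).$$

By (6), $\Lambda\le16m(1+\sum_{k\le n}R_k^{-q})$. By (7), $\sigma_n^q\Lambda\le16m(\sigma_n^q+S_n)\to0$. So the lemma applies for large $T$, and its bound tends to zero.

The two steps give $\limsup_T\mathbb P(X_T>1)\le1/(m-1)$. Let $m\to\infty$ and apply Lemma A.1.

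**Necessity.** This half holds for every $q>1$. It also holds for biased noise, provided biased systems are admitted in the definition of $\mathcal T$.

Suppose the test fails. By Lemma A.4 it fails for $\mathcal T/2$, for some $K$ which we absorb into the schedule. Put $R_{T,k}=R^{\mathcal T/2}_{\sigma_T}(k)$. By (3), $R_{T,T-s}\to\infty$ as $T\to\infty$ for each fixed $s$, so finitely many initial generations contribute $o(1)$ to the sum. Hence there is $c_0>0$ such that, for every $t_1$, some $T>t_1$ satisfies

$$\sum_{t=t_1}^{T-1}(\sigma_t/R_{T,T-t})^q\ge c_0. \tag{8}$$

*Step 1: delaying rules.* Suppose $R=R_{T,k}<\infty$. Then some system of level $\sigma_T$ keeps $X_0,\dots,X_{k-1}$ in $(1,R]$ with probability greater than $1/2$. Otherwise, restarting every $k$ steps would give $\mathcal T_{\sigma_T}(R)\le k\sum_{i\ge0}2^{-i}=2k$.

Take regular conditional laws of the noise of this system given its past states. They are centered and obey the moment bound outside a null set, on which we replace them by zero noise. Averaging over the initial state yields a point $x_{T,k}$, with $|x_{T,k}|\le R$, from which these laws achieve the same event with probability greater than $1/2$. We call them the delaying rule of $x_{T,k}$.

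*Step 2: one epoch.* Suppose the system has been constructed up to a deterministic time. Use zero noise until a later deterministic time $t_1$ with $\mathbb P(X_{t_1}\le1)\ge1/2$ and $\sigma_{t_1}\le b(1)$. This is possible because the iterates of $g$ tend to $0$. Choose $T$ as in (8). If $X_{t_1}>1$, use zero noise until $T$.

Otherwise, attempt a jump at each step $t=T-k\ge t_1$ until one succeeds. If $R=R_{T,k}$ is infinite, use zero noise. If it is finite, put $z=x_{T,k}-F(e_t)$ and $p=(\sigma_t/(8R))^q$, and let

$$\xi_t=\begin{cases}z&\text{with probability }p\quad\text{(success)},\\ -pz/(1-p)&\text{with probability }1-p.\end{cases}$$

When $X_t\le1$ we have $|z|\le2R$, and the second value has norm at most $4pR\le\sigma_t/2\le b(1)$. So a failed attempt leaves the state in the unit ball. The noise is centered, and its $q$-th moment is at most $(\sigma_t/4)^q+(\sigma_t/2)^q\le\sigma_t^q$.

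After a success, follow the delaying rule for the remaining $k-1$ steps. This is admissible because $\sigma_s\ge\sigma_T$ for $s<T$. By (8),

$$\mathbb P(X_T>1)\ge\tfrac14\big(1-\exp(-8^{-q}c_0)\big).$$

Start from $e_0=0$ and concatenate infinitely many epochs. The resulting system does not converge to $0$ in probability. ∎

### A.3 Proof of Theorem 2.8

We drop the subscript $\sigma$ from $h,D,I$, and write $b_i,h_i,D_i$ for the values at $r_i$. The definitions give

$$D\ge\max\{b,\sigma\},\qquad bD^{q-1}\ge\sigma^q,\qquad bD^{q-1}=\sigma^q\ \text{ when } b\le\sigma. \tag{9}$$

**Upper bound.** We may assume $\mathcal N_\sigma(R)<\infty$, so that $D(r)\le r$ on $[1,R]$.

We use a Vitali-type selection. Choose $r_1,r_2,\dots$ successively, each minimizing $b$ among the points $r\in[1,R]$ for which $I(r)$ misses the intervals already chosen. These points form a compact set. The procedure stops, because the intervals lie in $[0,R]$ and have length at least $\sigma$. For each $r\in[1,R]$, the first chosen interval $I(r_i)$ that meets $I(r)$ has $b_i\le b(r)$.

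Let $J_i=[r_i-2D_i,\,r_i+D_i]$, and for $u\ge0$ define

$$H(u)=\min\Big\{2\sigma^{-q'}u,\ \max_i\,b_i^{-1/(q-1)}\big(1-\operatorname{dist}(u,J_i)/D_i\big)_+\Big\},\qquad W(r)=\int_0^rH^{q-1}.$$

By (9), $H$ is $2\sigma^{-q'}$-Lipschitz. The $i$-th term of the maximum is supported on an interval of length $5D_i$, so

$$W(R)\le5\sum_ih_i\le5\,\mathcal N_\sigma(R).$$

For nonnegative $u\in J_i$ we have $H(u)^{q-1}\ge\min\{\sigma^{-q}(2u)^{q-1},1/b_i\}$.

We claim that $W(r)-W(g(r))\ge1/2$ for $r\in[1,R]$. Take $i$ as above.

- *Case $b(r)\le\sigma$.* By (9), $D_i\ge D(r)$, so $[g(r),r]\subset J_i$. On the upper half of $[g(r),r]$ we have $2u\ge r\ge D(r)$. Hence $H^{q-1}\ge1/b(r)$ on an interval of length $b(r)/2$.
- *Case $b(r)>\sigma$.* Now $I(r)=(g(r),r)$. So $[g(r),r]\cap J_i$ contains an interval of length $\mu=\min\{b(r),D_i\}\ge\max\{\sigma,b_i\}$. On its upper half $2u\ge\mu$, and hence $H^{q-1}\ge1/\mu$.

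This proves the claim. At level $\sigma/8$, the error term in Lemma A.2 is at most $2\cdot8^{-q}\le1/4$. So $W(X_t)$ decreases in conditional mean by at least $1/4$ while $1<X_t\le R$. The drift bound gives $\mathcal T^F_{\sigma/8}(R)\le4W(R)\le20\,\mathcal N_\sigma(R)$.

**Lower bound.** We work on a line through the origin and write $\mathcal T=\mathcal T^{F_g}_{4\sigma}(R)$. A centered two-point variable, with atoms at distance $\Delta$ and one atom of probability $p$, has $q$-th moment

$$\Delta^q\big[(1-p)p^q+p(1-p)^q\big]\le2p\Delta^q. \tag{10}$$

Call $r\in[1,R]$ *slow* if $b(r)<\sigma$. Slow points exceed $2$, by the restriction on $\sigma$.

Suppose first that some slow $r$ has $D(r)\ge r/2$. From the state $\pm r$, choose the next state in $\{-r,r\}$ with mean $\pm g(r)$. By (9) and (10), the noise has $q$-th moment at most $2b(r)(2r)^{q-1}\le(4\sigma)^q$. The process never exits, so $\mathcal T=\infty$. This covers the exceptional case in the definition of $\mathcal N$.

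Otherwise, the closure of $I(r)$ lies in $(1,R]$ for every slow $r$. Take any $r_1>\dots>r_n$ in $[1,R]$ with disjoint intervals. We bound $n$ and $\sum(h_i-1)$ separately.

Since $r_{i+1}\le g(r_i)$ and $g$ is nondecreasing, the noise-free orbit from $R$ is at least $r_i$ after $i-1$ steps. Thus $\mathcal T\ge\max\{1,n-1\}$, and $n\le2\mathcal T$.

Only slow points contribute to $\sum(h_i-1)$. Keep every second slow point, choosing the parity that retains at least half of this sum. The kept intervals have disjoint closures. Start at $x_0=R$ and use the following rule. If $g(x_t)\in[g(r_i),r_i]$ for a kept $i$, choose $x_{t+1}\in\{r_i-D_i,r_i\}$ with mean $g(x_t)$. Otherwise use zero noise.

The lower endpoint has probability at most $b_i/D_i=1/h_i$. By (9) and (10), the noise has $q$-th moment at most $2\sigma^q$. The state never exceeds $R$.

Fix a kept $i$, and let $t$ be the first time that $g(x_t)\le r_i$. For $s<t$, the state $x_{s+1}$ is either $g(x_s)$ or an endpoint of a higher interval. So all states up to time $t$ are at least $r_i$. If $t=\infty$ with positive probability, then $\mathcal T=\infty$. Otherwise $g(x_t)\in[g(r_i),r_i]$ by monotonicity, and the expected number of visits to $r_i$ before exit is at least

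$$\sum_{k\ge1}(1-1/h_i)^k=h_i-1 .$$

Summing over the kept points shows that the full sum satisfies $\sum(h_i-1)\le2\mathcal T$. Therefore $\sum h_i\le4\mathcal T$.

**Equivalence.** The test is unchanged when the level is multiplied by a constant, and it involves only small levels. So the three statements are equivalent by the two bounds, Lemma A.4 and Theorem 2.6. ∎

### A.4 Proof of Theorem 2.9

By (6), the series $\sum_j2^{-qj}\mathcal T_\sigma(2^j)$ and $\sum_kR_\sigma^{\mathcal T}(k)^{-q}$ converge or diverge together.

**A common obstruction.** Suppose they diverge for every $\sigma>0$. Let $\sigma_t=1/i$ on the $i$-th of a sequence of consecutive blocks. Make each block so long that the sum in (2), with $K=1$, is at least $1$ at the last time of the block. The necessity half of Appendix A.2 shows that this schedule is not tolerated. This argument applies in all three rows.

**(a)** Suppose the series converge for some $\sigma$. Dominate the given schedule by a positive nonincreasing vanishing one. For large $T$, the sum in (2) is at most $\sum_{k\le T}\sigma_{T-k}^qR^{\mathcal T}_\sigma(k)^{-q}$, which tends to $0$ by dominated convergence. Together with Theorem 2.6 and the obstruction, this proves the statement for an individual filter. The two bounds of Theorem 2.8 convert it into the statement for $\mathcal N$.

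**(b)** Suppose the condition holds, so that $\kappa=\inf_{r\ge1}rb(r)>0$. For $r\ge1$ we have $g(r)^2\le rg(r)\le r^2-\kappa$. Start at a time after which the system has a small level $\sigma\le1$. If $\sigma^2\le\kappa/2$, the drift bound for $X_t^2$ gives (iii) of Lemma A.3 with $L_j=\lceil2\cdot4^{j+1}/\kappa\rceil$. Then $\Lambda<\infty$ because $q>2$.

The Hessian of $|x|^q$ has norm at most $q(q-1)|x|^{q-2}$. By Taylor's formula, when $X_t=r>1$,

$$\mathbb E[X_{t+1}^q\mid\mathcal F_t]\le g(r)^q+C_q(r^{q-2}\sigma^2+\sigma^q)\le r^q-r^{q-2}(\kappa-2C_q\sigma^2).$$

So (i) holds with $\eta=0$ for small $\sigma$. Lemma A.3 gives $\limsup_T\mathbb P(X_T>1)\le C\sigma^q$, with $C$ independent of $\sigma$. Let $\sigma\to0$ and use Lemma A.1.

Conversely, suppose $\liminf rb(r)=0$ and $d\ge2$. For each $\sigma$ there is $r>1$ with $r^2-g(r)^2\le2rb(r)\le\sigma^2$. Under $F_g$, symmetric noise of length $(r^2-g(r)^2)^{1/2}$ orthogonal to $e_t$ keeps $|e_t|=r$ forever. Thus $\mathcal T_\sigma(r)=\infty$, and the obstruction applies.

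**(c)** Suppose $\kappa=\inf_{r\ge1}b(r)>0$. By Jensen's inequality we may assume $q\le2$. At level $\sigma\le\kappa/2$, (3) gives (iii) with $L_j=\lceil2^{j+2}/\kappa\rceil$, and $\Lambda<\infty$ because $q>1$.

When $X_t>1$, the conditional mean of $e_{t+1}$ has norm at most $X_t$. The centered remainder has $q$-th moment at most $(2\sigma)^q$. So (4) gives (i) with $\eta=2(2\sigma)^q$, and we conclude as in (b).

Conversely, suppose $\liminf b=0$. For each $\sigma$, choose $r>1$ with $b(r)\le\sigma$. The biased noise $\xi_t=e_t-F_g(e_t)$ holds a state of norm $r$ fixed. The obstruction applies again. ∎

### A.5 Proofs of Theorem 2.11 and Corollary 2.12

**Part 1.** Define

$$\psi_k(r)=\min\Big\{1,\frac{(r-a)_+}{\rho_k-a}\Big\}^q .$$

We claim that $\psi_k(g(r))\le\psi_{k+1}(r)$. This is clear for $r\le a$ and for $r\ge\rho_{k+1}$. In between, $g(r)\le r\rho_k/\rho_{k+1}$ by monotonicity of the ratio. The affine function $r\mapsto(r\rho_k/\rho_{k+1}-a)/(\rho_k-a)$ is nonpositive at $a$ and equals $1$ at $\rho_{k+1}$. It is therefore at most $(r-a)/(\rho_{k+1}-a)$ on this interval, which proves the claim.

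Take $k=T-1-t$. By (4), the bound $\psi_k\le1$ and the claim,

$$\mathbb E[\psi_k(X_{t+1})\mid\mathcal F_t]\le\psi_{k+1}(X_t)+\frac{2^{2-q}\sigma_t^q}{(\rho_k-a)^q}.$$

Take expectations and sum over $t<T$. The result follows from $\psi_0(r)\ge\mathbf 1\{r\ge\delta\}$, $\psi_T(r)\le\min\{1,r/\rho_T\}^q$ and $\rho_k-a\ge(1-a/\delta)\rho_k$.

**Part 2.** While $e_s=0$, jump symmetrically along a fixed line to $\pm\rho_{T-1-s}$, with total probability $\min\{1,(\sigma_s/\rho_{T-1-s})^q\}$. Use zero noise otherwise. Any jump leads to $X_T=\delta$, and the probability of no jump is at most $\exp(-G_T)$.

**Part 3.** If $G_T\to0$, then $\sigma_t\to0$, since $G_T\ge(\sigma_{T-1}/\delta)^q$. Part 1 and Lemma A.1 give tolerance.

Now suppose $\limsup G_T>c_0>0$. We build epochs for $F_g$ on a line. Use zero noise until a time $t_1$ with $\mathbb P(X_{t_1}<\delta)\ge1/2$. Since $\rho_k\to\infty$, there is $T$ for which the terms of $G_T$ with $s\ge t_1$ sum to at least $c_0$.

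On $\{X_{t_1}<\delta\}$, attempt one jump at each step $s\in[t_1,T)$ until the first success. With $\rho=\rho_{T-1-s}$, the attempt succeeds with probability $\min\{1,(\sigma_s/(2\rho))^q\}$. In that case choose $e_{s+1}\in\{-\rho,\rho\}$ with mean $F_g(e_s)$. In all other cases use zero noise. This noise is admissible, and

$$\mathbb P(X_T\ge\delta)\ge\tfrac12\big(1-\exp(-c_0/4)\big).$$

Concatenating the epochs prevents convergence. ∎

**The corollary.** For large $k$, $\rho_{k+1}-\rho_k=\rho_{k+1}^{-\alpha}$. Hence $\rho_{k+1}^{1+\alpha}-\rho_k^{1+\alpha}\to1+\alpha$. With $\gamma=2/(1+\alpha)$, this gives

$$G_T\asymp\sum_{s<T}n_s^{-1}(T-s)^{-\gamma}.$$

Let $B_T=\sum_{k=1}^Tk^{-\gamma}$. In each of the three cases, the stated condition is $B_T/n_T\to0$. It is necessary because $G_T\gtrsim B_T/n_T$.

Assume it holds. The terms with $s\ge T/2$ contribute $O(B_T/n_{\lceil T/2\rceil})=o(1)$. The remaining terms contribute $O(T^{-\gamma}\sum_{s<T}n_s^{-1})$. For $\gamma\ge1$ this vanishes by Cesàro's lemma. For $\gamma<1$ it vanishes because $n_s^{-1}=o(s^{\gamma-1})$. ∎

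### A.6 Proof of Proposition 3.1

**Part 1.** The function $\log w$ is $L$-Lipschitz, so $|\nabla w|\le Lw$ almost everywhere. Gaussian integration by parts gives $F(e)-e=\mathbb E\nabla w/\mathbb Ew$, with both functions evaluated at $\theta^*+e+Z$. Hence $|F(e)-e|\le L$. In every norm, $\|F(e)\|/\|e\|\to1$ at infinity, which is incompatible with the linear pull in Remark 2.3.

**Part 2.** The map $F$ is continuous, so $g(r)=\max_{|e|\le r}|F(e)|$ is an envelope. For $r\ge1$,

$$b(r)\ge\min\Big\{\tfrac12,\ \inf_{|e|\ge1/2}\big(|e|-|F(e)|\big)\Big\}>0 .$$

Condition on $\mathcal F_t$. Write $n=n_t$, $x_i=\hat\theta_t+Z_i$, $u_i=w(x_i)/w(\hat\theta_t)$ and $\mu=F(e_t)-e_t$. Then $|\log u_i|\le L|Z_i|$, and

$$\xi_t=\frac{n^{-1}\sum_iu_i(Z_i-\mu)}{n^{-1}\sum_iu_i}.$$

The numerator is an average of independent centered vectors, so its $L^2$ norm is at most $n^{-1/2}\|(|Z|+L)\exp(L|Z|)\|_{L^2}$. By Jensen's inequality, the reciprocal of the denominator has $L^6$ norm at most $\|\exp(L|Z|)\|_{L^6}$. Hölder's inequality gives $\|\xi_t\|_{L^{3/2}}\le C(L,d)\,n_t^{-1/2}$. Now apply Theorem 2.9(c) with $q=3/2$.

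**Part 3.** Put $U(e)=-\log\mathbb Ew(\theta^*+e+Z)$, so that $F(e)=e-\nabla U(e)$. The weight $w$ is log-concave, and convolutions of log-concave functions are log-concave (Prékopa, 1973). So $U$ is convex. It is also even and real analytic.

The Jacobian of $F$ is the covariance matrix of the reweighted Gaussian law, so $0\preceq\nabla^2U\preceq I$. Thus $\nabla U(e)=Me$, where $M=\int_0^1\nabla^2U(se)\,ds$ lies between $0$ and $I$. It follows that

$$|F(e)|^2\le|e|^2-e^\top\nabla U(e)\le|e|^2-\big(U(e)-U(0)\big).$$

Since $w\le\exp\phi$, we have $U(e)\ge|e|-C$. If $U(e)=U(0)$ for some $e\ne0$, then $U$ would be constant on a segment, and by analyticity on a whole line, contradicting this growth. Therefore

$$|e|-|F(e)|\ge\frac{U(e)-U(0)}{2|e|}>0\qquad(e\ne0),$$

and the lower limit at infinity is at least $1/2$. ∎
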